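# Randomized Data Recording for Concurrent Learning with a Regressor Log: Optimal Quasi-polynomial Loss on Non-adaptive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning identifies a nonlinear discrete-time system from a memory stack that is filled online. This paper determines how much worst-case accuracy the stack must lose against the complete record when nothing is assumed about excitation. The recording rule may randomize and may log past regressors, but it holds only $P$ measurements, and the regressors must not depend on its random choices. For $n$ basis functions, a rule with $P=O(n^{10})$ is presented. Its loss at any given time is $n^{O(\log n)}$ with high probability, whatever the length and conditioning of the data. A matching lower bound $n^{\Omega(\log n)}$ is proved for every rule with $P\le\exp(n^{1-\gamma})$, where $\gamma>0$ is fixed. The rule's log stays bounded over time, but its size is exponential in a power of $n$. Both resources are needed: a polynomial stack loses $\exp(\Omega(n/\log n))$ if the rule is deterministic or its log has polynomial size.

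## I. Introduction

Gradient-type identifiers need persistence of excitation, which an operating plant seldom supplies. Concurrent learning [2] replaces it with a rank condition on a stack of recorded samples. Tatari, Panayiotou and Polycarpou [1] use such a stack for finite-time identification of nonlinear discrete-time systems with a bounded minimum functional approximation error (MFAE). Their bounds on precision and settling time depend on the spectrum of the recorded data, so the outcome is decided by the rule that chooses which samples to keep. The standard rules [3], [4] improve the smallest singular value of the current stack. They come with no comparison to the samples already thrown away.

In hindsight, $n$ samples of maximal volume lose at most a factor $n$ against the complete record [5]. Online selection is harder, because later data can make a discarded sample decisive. Repeated merging and reduction [6], [7] pays the offline factor in every round, and $T$ samples require about $\log T/\log(P/n)$ rounds. Woodruff and Yasuda [8] keep $O(n\log(T\kappa))$ samples with loss $O(\sqrt{n\log(T\kappa)})$, where $\kappa$ is a condition number of the sequence. The bounds of [9] are free of $T$ but depend on an aspect ratio. Without an excitation assumption, none of these quantities is bounded. The method of Chan [10] is free of them, but its storage is at least exponential in $n$. Polynomial lower bounds on the loss appear in [8], [11].

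This paper treats data recording in the usual manner of online selection. The rule may use all past regressors in its decisions, but a measurement that leaves the stack is lost for good. The model describes situations in which the measurements, such as images or full-field snapshots, are the expensive part of a sample. The best achievable loss turns out to be quasi-polynomial, for all stack sizes from a fixed polynomial up to $\exp(n^{1-\gamma})$.

The contributions are as follows.

1. A randomized rule with a polynomial stack and an exponentially large regressor log is given. On data that do not react to its random choices, it loses $n^{O(\log n)}$ with high probability at any given time. Its main device makes the losses of $H$ merging rounds compound only $O(\log H)$ times.
2. A matching lower bound is proved, even for rules with an unlimited log.
3. The same hard sequences show that the loss of a polynomial stack is $\exp(\Omega(n/\log n))$ without randomization, with a polynomial log, or on data that react to the stack.

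These results describe a limit of performance. The rule is not proposed as a practical algorithm.

*Notation.* $\|\cdot\|$ is the Euclidean norm and $\lambda_{\min}$ is the smallest eigenvalue. Samples are identified with their time indices. The letters $c$ and $C$ denote positive absolute constants, and $n\ge2$ throughout.

## II. Problem Formulation and Preliminaries

### A. Preliminaries

Let $\phi_1,\phi_2,\ldots\in\mathbb R^n$ be a sequence of regressors.

**Definition 1.** For a finite index set $E$, let

$$h_E(\xi)=\max_{v\in E}|\phi_v^T\xi|,\qquad \|z\|_E=\sup\{z^T\xi: h_E(\xi)\le1\},\qquad \Sigma_E=\sum_{v\in E}\phi_v\phi_v^T,$$

with $h_\emptyset=0$. The unit ball of $\|\cdot\|_E$ is $K_E=\operatorname{conv}\{0,\pm\phi_v:v\in E\}$. A subscript $t$ stands for $E=\{1,\dots,t\}$. Note that $\|z\|_t$ is nonincreasing in $t$.

**Definition 2.** A *ticket function* $w$ assigns a nonnegative integer to each sample, with finite total $|w|$. It *$(r,\lambda)$-covers* the sample $\tau$ if, for every $\xi\in\mathbb R^n$, the samples $v$ with $\lambda|\phi_v^T\xi|\ge|\phi_\tau^T\xi|$ carry at least $r$ tickets in total.

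**Fact 1** [5]. Every nonempty finite family in $\mathbb R^n$ has a nonempty subfamily of at most $n$ members that generates all members with coefficients in $[-1,1]$. One takes a basis of the span with maximal volume, or a single member if all members vanish.

**Fact 2.** For $0<\rho<1$, $\mathbb R^d$ contains at least $\frac12e^{\rho^2d/2}$ unit vectors whose pairwise inner products have modulus at most $\rho$. They can be chosen greedily from $\{\pm d^{-1/2}\}^d$, since by Hoeffding's inequality each choice excludes a fraction at most $2e^{-\rho^2d/2}$.

**Fact 3.** A sum $X$ of independent Bernoulli variables satisfies $\Pr[X\ge Q]\le2^{-Q}$ when $Q\ge6\,\mathbb EX$. The unit sphere of a seminorm on $\mathbb R^n$ has an $\eta$-net, in that seminorm, of at most $(1+2/\eta)^n$ points.

The next lemma is a form of the peeling technique of [12].

**Lemma 1.** For every ticket function $w$ and integer $r\ge1$, there is a ticket function $w^{[r]}\le w$ with $|w^{[r]}|\le nr$ such that

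1. $w^{[r]}$ $(r,n)$-covers every $v$ with $w^{[r]}(v)<w(v)$;
2. if $w$ $(r,\lambda)$-covers $\tau$, then $w^{[r]}$ $(r,n\lambda)$-covers $\tau$.

*Proof.* Regard each ticket as a copy of its regressor. Remove the subfamily of Fact 1, breaking ties in a fixed order. Do this $r$ times, or until nothing remains, and let $w^{[r]}$ count the removed tickets.

If a ticket of $v$ remains, then for each $\xi$ every round removed a ticket of some $v'$ with $n|\phi_{v'}^T\xi|\ge|\phi_v^T\xi|$. This proves 1).

For 2), fix $\xi$. Either all the tickets counted in Definition 2 were removed, and they suffice, or one of them remains and 1) applies to it. ∎

### B. Problem Formulation

Consider the system $x(t+1)=f(x(t))+g(x(t))u(t)$, with $f$ and $g$ approximated by a total of $n$ basis functions. The filtering and normalization of [1] turn it into the regression

$$y_t=\Theta^{*T}\phi_t+e_t. \tag{1}$$

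Here $\phi_t\in\mathbb R^n$ and the measurement vector $y_t$ are known at time $t$, and $e_t$ comes from the MFAE. Only (1) is taken from [1].

**Assumption 1.** $\|e_t\|\le b$ for all $t$. The bound $b\ge0$ need not be known.

**Definition 3.** A *recording rule with $P$ slots* chooses stacks $S_t\subseteq S_{t-1}\cup\{t\}$, with $S_0=\emptyset$ and $|S_t|\le P$, as functions of $\phi_1,\dots,\phi_t$ and a random seed. Only the measurements indexed by $S_t$ remain available. The *loss* of the rule at time $t$ is

$$\mathcal L_t=\inf\{D\ge1:\ h_t\le D\,h_{S_t}\}. \tag{2}$$

The rule has *log size $M$* if it carries from one step to the next at most $M$ time-stamped past regressors, including those of the stack, and $M$ further bits. The clock and the seed are free.

**Assumption 2.** The regressor sequence is arbitrary but does not depend on the seed.

**Remark 1.** Assumption 2 allows any controller that does not use the stack or an estimate computed from it. It imposes no excitation.

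**Remark 2.** For $b>0$, the loss is the largest ratio between the minimax errors of the stack and of the complete record. To see this, suppose that all regressors and the measurements in $E$ are known. Then the minimax error for $\Theta^{*T}z$ in (1) equals $b\|z\|_E$. It is attained by $\sum_v c_vy_v$, where $z=\sum_{v\in E} c_v\phi_v$ and $\sum_v|c_v|$ is minimal. It cannot be improved, because zero measurements are consistent with both $\Theta^*=\pm b\,\xi\nu^T$ whenever $h_E(\xi)\le1$ and $\|\nu\|=1$. Finally, $h_t\le Dh_{S_t}$ is equivalent to $\|\cdot\|_{S_t}\le D\|\cdot\|_t$.

The objective is to find the smallest loss that can be guaranteed uniformly over $t$ and over the sequence. The stack is also compared with the best one in hindsight, through

$$\lambda_t^*(P)=\max\{\lambda_{\min}(\Sigma_E):E\subseteq\{1,\dots,t\},\ |E|\le P\}.$$

## III. Randomized Data Recording for Unknown Discrete-time Systems

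Set $\epsilon=1/(2n(n+1))$ and $\delta=\epsilon/32$. Let $G\ge2$ be the least integer with

$$2^G\ge\Big(1+\frac{16\,n\cdot n!}{\epsilon\,\delta^n}\Big)^n, \tag{3}$$

and let $H=2^J$ be the least power of two with $H\ge2nG$. Then $H=O(n^3\log n)$ and $J=O(\log n)$.

The rule has three parts. The first two are deterministic and use regressors only.

### A. Bundling

A *bundle* is a set of samples together with the binary tree of merges that formed it. A node of this tree is identified with its set of leaves. The *stamp* of a bundle is its largest index.

Let $A_t$ consist of $t$ and all samples that lie in bundles at the end of step $t-1$. A bundle with stamp $s$ keeps a copy of the regressors in $A_s$. Define

$$\mu_k(E,F)=\sup\big\{|\det(\phi_{v_i}^T\xi_j)_{i,j\le k}|:\ v_i\in E,\ h_F(\xi_j)\le1\big\}.$$

There are levels $k=n,\dots,1$. Each has a *bin* and room for one *waiting* bundle, and all are initially empty. At step $t$, the bundle $\{t\}$ is offered to level $n$. A bundle offered to level $0$ is discarded. An offer of $I$ to a level $k\ge1$ is handled as follows.

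1. While the level has a waiting bundle whose stamp $s$ satisfies $\mu_k(A_s,A_t)\le\delta^k$, remove that bundle and offer it to level $k-1$. After each such release, merge the contents of the bin, if any, into a new waiting bundle.
2. If the level now has no waiting bundle, $I$ becomes the waiting bundle.
3. Otherwise, discard $I$ if every $v\in I$ has a sample $v'$ in the bin with $\|\phi_v-\phi_{v'}\|_{A_t}\le\epsilon$. If this test fails, accept $I$ into the bin.

The bin works as a binary counter [6]. An accepted bundle enters with rank $0$, and two bundles of equal rank are merged into one of the next rank.

### B. Tickets

For the *grades* $j=0,\dots,J$, put $B_j=2^{H/2^j}$ and $r_j=2^H/B_j$. Then

$$r_0=1,\qquad r_J=2^{H-1},\qquad B_jr_{j-1}=r_j\ \ (j\ge1),\qquad B_jr_j=2^H. \tag{4}$$

Each node $I$ receives ticket functions $w_I^-$ and $w_I$ when it is created. For a leaf, $w_I^-$ puts $2^H$ tickets on its sample. For a node with children $I'$ and $I''$, let $w_I^-=w_{I'}+w_{I''}$. The *certificate of grade $j$* at $I$ is

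$$c_{I,j}=(w_I^-)^{[r_j]}.$$

For $j\ge1$, call $\tau\in I$ *$j$-secure at $I$* if

$$w_I^-\ \ (r_i,n^{2i-1})\text{-covers }\tau\quad\text{for all } i=j,\dots,J. \tag{5}$$

Every sample is $j$-secure at its own leaf. The *owner* $o_j(\tau,I)$ is the highest node on the path from $\tau$ to $I$ at which $\tau$ is $j$-secure. Also let $o_0(\tau,I)=\{\tau\}$. The node keeps only the certificates of owners:

$$w_I=\max_{\tau\in I,\ 0\le j\le J}\ c_{o_j(\tau,I),\,j}\qquad\text{(pointwise maximum).} \tag{6}$$

### C. Thinning and Estimation

Given a failure probability $\beta\in(0,1)$, set

$$D=4n^{2J},\qquad R=\lceil2n\ln(1+2D)+2\ln(2/\beta)\rceil,\qquad Q=18RJHn^2 .$$

Give the samples independent exponential variables $Z_v$ of mean one. When a node $I$ is created, it inherits the measurements held by its children, or the new measurement if it is a leaf. It keeps those with

$$Z_v\le R\,2^{-H}w_I(v). \tag{7}$$

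If more than $Q$ pass this test, it keeps none.

The stack $S_t$ consists of the measurements held by the current bundles. In addition, $n$ reserved slots permanently hold each sample whose regressor was outside the span of all earlier ones. The estimate is

$$\hat\Theta_t\in\arg\min_\Theta\ \max_{v\in S_t}\|y_v-\Theta^T\phi_v\|. \tag{8}$$

**Remark 3.** Apart from the factor $R$, a certificate of grade $j$ supplies a useful measurement with probability about $1/B_j$. When many certificates accumulate, one of the samples they serve is dominated by many of the others. The weak certificates of those others then add up to a stronger one. Each grade takes the square root of the probability and costs a factor $n^2$ in accuracy. Hence $J=\log_2H$ grades lead from $2^{-H}$ to $1/2$.

## IV. Performance Analysis of the Proposed Method

**Theorem 1.** Let Assumptions 1 and 2 hold. The rule of Section III never uses more than $Cn^9(n+\ln(1/\beta))$ slots, and it has log size $\exp(O(n^3\log n))$. For every regressor sequence and every $t$,

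$$\Pr[\mathcal L_t\le D]\ge1-\beta,\qquad D=4n^{2J}\le n^{C\ln n}. \tag{9}$$

Moreover:

1. For zero MFAE ($b=0$), $\hat\Theta_t=\Theta^*$ holds surely from the first time at which $\phi_1,\dots,\phi_t$ span $\mathbb R^n$.
2. For any $b\ge0$, on the event in (9), every $z$ in the span of $\phi_1,\dots,\phi_t$ and every $P\ge1$ satisfy

$$\|(\hat\Theta_t-\Theta^*)^Tz\|\le2D\,b\|z\|_t,\qquad \lambda_{\min}(\Sigma_{S_t})\ge\frac{\lambda_t^*(P)}{PD^2}.$$

*Proof.* See the Appendix.

**Theorem 2.** Let $P\ge n$ and $a=n/\ln P\ge1296$. For every recording rule with $P$ slots and an unlimited log, there is a fixed sequence $\phi_1,\dots,\phi_t$ of norms below $1/2$ for which, with probability at least $1-1/n$,

$$\mathcal L_t\ge D_-:=\tfrac12\,a^{(\log_2a)/64}\qquad\text{and}\qquad\lambda_{\min}(\Sigma_{S_t})\le\frac{2P}{D_-^2}\,\lambda_t^*(P),$$

where $\lambda_t^*(P)>0$.

*Proof.* See the Appendix.

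Taking $\beta=1/2$ and $a\ge n^\gamma$ in these theorems gives the main conclusion.

**Corollary 1.** Fix $\gamma\in(0,1)$, let $n$ be large, and let $Cn^{10}\le P\le\exp(n^{1-\gamma})$. Under Assumption 2 and with no limit on the log, the smallest loss that a rule with $P$ slots can guarantee at each time with probability $1/2$ is

$$n^{\Theta(\log n)}.$$

If $P$ is also bounded by a fixed power of $n$, the same holds for the factor by which $\lambda_{\min}(\Sigma_{S_t})$ falls short of $\lambda_t^*(P)$.

The next result explains why the rule needs randomization, a large log and Assumption 2.

**Theorem 3.** Consider a recording rule with $P\ge n$ slots.

1. If the rule is deterministic, some sequence forces $\mathcal L_t\ge\frac14\exp(cn/\ln P)$. The same loss can be forced on a randomized rule if the regressors may depend on its earlier stacks.
2. If the rule is randomized and has log size $M\ge1$, some fixed sequence forces $\mathcal L_t\ge\frac14\exp(cn/\ln(nM))$ with probability at least $3/4$.

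*Proof.* See the Appendix.

**Remark 4.** By Theorem 3, any rule that attains the loss in (9) with probability $1/2$ has log size $\exp(\Omega(n/\log^2n))$.

**Remark 5.** The probability in (9) refers to one arbitrary time. To cover $T$ prescribed times simultaneously, replace $\beta$ by $\beta/T$.

## V. Worst-case Regressor Sequences

Theorems 2 and 3 use one family of examples. Take a tree of height $L$ in which each node of height $\ell$ has $N_\ell$ children. The leaves, from left to right, are the time steps. Label the children of each node by unit vectors $\zeta_1,\zeta_2,\ldots\in\mathbb R^d$ with $|\zeta_i^T\zeta_j|\le\rho<1$ for $i\ne j$.

A *marking* $\sigma$ selects one child of every internal node. If child $i^*$ is marked, the edge to its sibling $i$ has weight $\zeta_i^T\zeta_{i^*}$, and the edge to $i^*$ has weight $1$. Let $\pi_v^\sigma$ be the product of the weights on the path to the leaf $v$.

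**Lemma 2.** For every $\eta>0$, there are vectors $\phi_v^\sigma,\xi^\sigma\in\mathbb R^{1+Ld}$ such that

1. $\phi_v^\sigma$ depends only on the marks chosen by nodes whose leaves all precede $v$;
2. $|(\phi_v^\sigma)^T\xi^\sigma-\pi_v^\sigma|\le\eta$ for all $v$ and $\sigma$.

*Proof.* For $L=0$, take $\phi=\xi=1$. For $L\ge1$, apply the lemma with $\eta/2$ to each child $i$ of the root. This gives regressors $\psi_v$ and a vector $\xi_i$ for that child. Let $i^*$ be the child marked by the root. For $v$ in child $i$ and a large $\Lambda$, set

$$\phi_v^\sigma=\Lambda^i\Big(\psi_v,\ -\sum_{j<i}\Lambda^{-j}(\psi_v^T\xi_j)\zeta_j\Big),\qquad \xi^\sigma=\Big(\sum_j\Lambda^{-j}(\zeta_j^T\zeta_{i^*})\xi_j,\ \zeta_{i^*}\Big).$$

Property 1) holds because only the $\xi_j$ with $j<i$ enter $\phi_v^\sigma$. Moreover,

$$(\phi_v^\sigma)^T\xi^\sigma=\sum_{j\ge i}\Lambda^{i-j}(\zeta_j^T\zeta_{i^*})\,\psi_v^T\xi_j=(\zeta_i^T\zeta_{i^*})\,\psi_v^T\xi_i+O(1/\Lambda).$$

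There are finitely many markings, so one value of $\Lambda$ gives 2) for all of them. ∎

Take $\eta=\rho^L/3$, and pad with zeros when $1+Ld<n$. Call a leaf *poor* if no edge on its path is marked. In the direction $\xi^\sigma$, the fully marked leaf has value at least $2/3$, and poor leaves have modulus at most $4\rho^L/3$. Suppose that the fully marked leaf has been presented and that every stored regressor is a poor leaf or is orthogonal to $\xi^\sigma$. Then

$$\mathcal L_t\ge\tfrac12\rho^{-L}. \tag{10}$$

**Remark 6.** A common rescaling brings all regressors below norm $1/2$ without changing any ratio. They are then normalized regressors $u/(1+\|u\|^2)$ of the plant $x(t+1)=\Theta^{*T}u(t)$, with the filter pole of [1] at zero. The sequences are very badly conditioned, as the bounds of [9] require.

## VI. Conclusion

This paper determined the price of a finite memory stack in identification without excitation, for randomized rules that may log regressors and for data that do not react to the rule. The optimal loss is $n^{\Theta(\log n)}$ for all stack sizes between $Cn^{10}$ and $\exp(n^{1-\gamma})$. With a polynomial stack, removing either the randomization or the large log raises it to $\exp(\Omega(n/\log n))$. The exponent $10$ has not been optimized, and it remains open whether a nearly linear stack suffices.

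## Appendix: Proofs of Theorems 1–3

Two lemmas describe the deterministic parts of the rule.

**Lemma 3.** At the end of each step $t$, there are at most $H$ bundles, and each has a tree of height at most $H$. Their union $A$ satisfies $h_A\ge(1-\frac1{2n})h_t$.

*Proof.* Write $\mu_k(s,t)$ for $\mu_k(\{1,\dots,s\},\{1,\dots,t\})$.

*Accuracy.* Suppose that the last assertion holds at all steps before $t$. Then $(1-\frac1{2n})K_s\subseteq K_{A_s}\subseteq K_s$ for all $s\le t$. Multilinearity of the determinant and the inequality $(1-\frac1{2n})^n\ge\frac12$ give, for $k\le n$,

$$\tfrac12\mu_k(s,t)\le\mu_k(A_s,A_t)\le2\mu_k(s,t),\qquad \|z\|_t\le\|z\|_{A_t}\le2\|z\|_t. \tag{11}$$

A sample discarded at a level $k\ge1$ during step $t$ is within $\epsilon$, in $\|\cdot\|_t$, of a sample in the bin of that level. The latter can be discarded only at a lower level. A sample discarded at level $0$, in a bundle of stamp $s$, has norm at most $\mu_1(s,t)\le2\delta\le\epsilon$.

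The norms do not increase with time. Following these replacements therefore shows that every past regressor is within $(n+1)\epsilon=1/(2n)$ of $K_A$ in $\|\cdot\|_t$. Hence $h_t\le h_A+h_t/(2n)$, which closes the induction.

*Size of a bin.* The stamps offered to each level increase, by downward induction on the level. Suppose that level $k$ accepts $I_1,\dots,I_m$ at times $t_1\le\dots\le t_m$ while one bundle, of stamp $s$, is waiting.

The waiting bundle failed the release test at time $t_m$. By (11), there are $\psi_1,\dots,\psi_k$ among $\phi_1,\dots,\phi_s$, and $\xi_1,\dots,\xi_k$ with $h_{t_m}(\xi_j)\le1$, such that

$$\Delta:=|\det(\psi_l^T\xi_j)|>\delta^k/2 .$$

For $v\in I_i$, write

$$\phi_v=\sum_{l=1}^k\alpha_l(v)\psi_l+q_v,\qquad q_v^T\xi_j=0\quad(j=1,\dots,k).$$

Cramer's rule gives $|\alpha_l(v)|\le2k!/\delta^k$.

The bundle $I_i$ has a stamp $s_i>s$, and $\mu_{k+1}(s_i,t_i)\le2\delta^{k+1}$. For $k<n$, this follows from its release at level $k+1$ and from (11). For $k=n$, it holds because $\mu_{n+1}=0$.

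Let $h_{t_i}(\xi)\le1$. The determinant formed from $(\psi_1,\dots,\psi_k,\phi_v)$ and $(\xi_1,\dots,\xi_k,\xi)$ has modulus $\Delta|q_v^T\xi|$, and this is at most $\mu_{k+1}(s_i,t_i)$. Therefore $\|q_v\|_{t_i}\le4\delta$.

Let $v_i\in I_i$ be a sample that caused the acceptance of $I_i$. For $i'<i$, (11) gives

$$\epsilon/2<\|\phi_{v_i}-\phi_{v_{i'}}\|_{t_i}\le\|\alpha(v_i)-\alpha(v_{i'})\|_1+8\delta .$$

Since $8\delta=\epsilon/4$, the vectors $\alpha(v_i)$ lie in distinct cells of a grid of side $\epsilon/(4n)$. By (3), $m\le2^G$.

A bin therefore holds at most $G+1$ bundles, each of rank at most $G$. Passing through one level, including the final merging of its bin, adds at most $2G$ to the height of a tree. All heights are thus at most $2nG\le H$, and there are at most $n(G+2)\le H$ bundles. ∎

**Lemma 4.** Every node $I$ of a tree of height at most $H$ satisfies

1. $w_I\le w_I^-$;
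2. $w_I$ $(2^{H-1},n^{2J})$-covers every $\tau\in I$;
3. $|w_I|\le3JHn^2\,2^H$.

*Proof.* Certificates at $I$ are bounded by $w_I^-$. If $o_j(\tau,I)\ne I$, this node is also the owner of $\tau$ within the child of $I$ that contains $\tau$. Its certificate is then bounded by that child's ticket function, and hence by $w_I^-$. This proves 1).

Abbreviate $o_j(\tau)=o_j(\tau,I)$ and $c_j(\tau)=c_{o_j(\tau),j}$. By (5) and Lemma 1,

$$c_j(\tau)\ \ (r_j,n^{2j})\text{-covers }\tau. \tag{12}$$

This also holds for $j=0$, where $c_0(\tau)$ is a single ticket on $\tau$. The case $j=J$ proves 2).

For 3), note first that $o_{j-1}(\tau)\subseteq o_j(\tau)$, because condition (5) weakens as $j$ grows. Fix $j\ge1$ and a depth strictly below $I$. We claim that at most $nB_j$ nodes of that depth are owners of grade $j$.

Suppose that there are more. For each of them, choose one sample that it owns, and call the resulting set $U$. Apply Lemma 1, with $r=B_j$, to the ticket function that has one ticket on each member of $U$. Some $\tau^*\in U$ keeps its ticket. For every $\xi$, at least $B_j$ members $\tau$ of $U$ therefore satisfy

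$$n|\phi_\tau^T\xi|\ge|\phi_{\tau^*}^T\xi|. \tag{13}$$

The nodes $o_j(\tau)$, $\tau\in U$, are disjoint, and $o_j(\tau)$ contains the supports of both $c_{j-1}(\tau)$ and $c_j(\tau)$. Each of these certificates is bounded by $w_I^-$. Consequently,

$$\sum_{\tau\in U}c_{j-1}(\tau)\le w_I^-\qquad\text{and}\qquad\sum_{\tau\in U}c_j(\tau)\le w_I^- .$$

Combine these inequalities with (12), (13) and (4). The first shows that $w_I^-$ $(r_j,n^{2j-1})$-covers $\tau^*$. The second shows that it $(2^H,n^{2j+1})$-covers $\tau^*$, which gives (5) for every $i>j$. So $\tau^*$ is $j$-secure at $I$. This contradicts $o_j(\tau^*)\ne I$ and proves the claim.

There are thus at most $1+HnB_j$ owners of grade $j$, and each contributes at most $nr_j$ tickets. Grade $0$ contributes $|I|\le2^H$ tickets. By (4),

$$|w_I|\le2^H+\sum_{j=1}^J(1+HnB_j)\,nr_j\le3JHn^2\,2^H.\qquad∎$$

### Proof of Theorem 1

By Lemma 3, the stack has at most $HQ+n$ elements. Since $R=O(n\log^2n+\ln(1/\beta))$, this is at most $Cn^9(n+\ln(1/\beta))$. The bundles, their copies of the sets $A_s$, their trees and their tickets take $2^{O(H)}$ regressors and bits.

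Fix the sequence and the time $t$. The bundles and tickets are then deterministic. For a node $I$, let $S_I^*$ be the set of all $v\in I$ that satisfy (7). By Lemma 4, $\mathbb E|S_I^*|\le Q/6$.

The current trees have at most $H2^{H+1}$ nodes. By Fact 3, the probability that one of them has $|S_I^*|>Q$ is at most $H2^{H+1-Q}\le\beta/2$. Outside this event, Lemma 4(1) and induction from the leaves show that every current bundle $I$ holds exactly $S_I^*$.

Let $h_t(\xi)=1$. By Lemma 3, some current bundle $I$ contains a sample $\tau$ with $|\phi_\tau^T\xi|\ge1/2$. By Lemma 4(2), the samples with $|\phi_v^T\xi|\ge2/D$ carry at least $2^{H-1}$ tickets of $w_I$. The probability that none of them belongs to $S_I^*$ is at most $e^{-R/2}$.

Apply this to a $(1/D)$-net of $\{h_t=1\}$ with at most $(1+2D)^n$ points. By the choice of $R$, the probability of a failure at some net point is at most $\beta/2$. When neither kind of failure occurs, every $\xi$ with $h_t(\xi)=1$ has a net point $\xi'$ such that

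$$h_{S_t}(\xi)\ge h_{S_t}(\xi')-h_t(\xi-\xi')\ge1/D .$$

This proves (9).

The true parameter has residual at most $b$ in (8). Hence $\|(\hat\Theta_t-\Theta^*)^T\phi_v\|\le2b$ for all $v\in S_t$. The reserved slots make the stack span the same space as the complete record, which gives 1).

On the event in (9),

$$\|(\hat\Theta_t-\Theta^*)^Tz\|\le2b\|z\|_{S_t}\le2Db\|z\|_t.$$

Also, every $E\subseteq\{1,\dots,t\}$ with $|E|\le P$ satisfies

$$\xi^T\Sigma_E\,\xi\le Ph_t(\xi)^2\le PD^2h_{S_t}(\xi)^2\le PD^2\,\xi^T\Sigma_{S_t}\xi .$$

This gives 2). ∎

### Proof of Theorem 2

In Section V, choose

$$L=\lfloor\tfrac14\log_2a\rfloor,\qquad d=\lfloor(n-1)/L\rfloor\ge\frac n{2L},\qquad \rho=a^{-1/8},\qquad N_\ell=P^{3\cdot2^{L-\ell}} .$$

Since $12L2^L\le6\sqrt a\le a^{3/4}$, one has

$$\ln(2N_1)\le3\cdot2^L\ln P\le\rho^2d/2.$$

Fact 2 therefore supplies the labels.

Choose the marks independently and uniformly. Consider a node $I$ of height $\ell$, and the stack just after the last leaf of $I$. By Lemma 2(1), this stack is independent of the mark chosen by $I$. It meets the marked child of $I$ with probability at most $P/N_\ell$.

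There are $\prod_{i>\ell}N_i=N_\ell/P^3$ nodes of height $\ell$. With probability at least $1-L/P^2\ge1-1/n$, no such meeting occurs at any node. A discarded sample cannot return, so on this event every leaf in the final stack is poor.

After the last leaf, append an orthonormal basis of $(\xi^\sigma)^\perp$ multiplied by a large number $\kappa$. Since $L\ge\frac18\log_2a$, inequality (10) gives $\mathcal L_t\ge D_-$.

Let $\phi^*$ be the regressor of the fully marked leaf, and let $\bar\xi=\xi^\sigma/\|\xi^\sigma\|$. On the same event,

$$\lambda_{\min}(\Sigma_{S_t})\le Ph_{S_t}(\bar\xi)^2\le P(\phi^{*T}\bar\xi)^2/D_-^2 .$$

Let $E$ consist of that leaf and the $n-1$ appended samples. Then $\lambda_{\min}(\Sigma_E)\to(\phi^{*T}\bar\xi)^2$ as $\kappa\to\infty$. One value of $\kappa$ thus gives $\lambda_t^*(P)\ge\frac12(\phi^{*T}\bar\xi)^2>0$ for all markings.

The argument is unchanged if all the sequences are first rescaled by a common constant. Averaging over the markings now yields a fixed sequence with the stated probability. ∎

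### Proof of Theorem 3

Take $\rho=1/2$, $N_\ell=N$, $d=\lceil8\ln(2N)\rceil$ and $L=\lfloor(n-1)/d\rfloor$. The bound in (10) becomes $2^{L-1}\ge\frac14 2^{n/d}$. There is nothing to prove when $L=0$.

1) Let $N=P+1$. After the last leaf of each node, mark a child that the stack does not meet. Lemma 2(1) permits choosing the marks in this order. The final stack then contains only poor leaves, and (10) applies.

2) Let $N=(8nM)^6$, fix the seed, and choose the marks independently and uniformly. Give every non-root node a bit. Present $\phi_v^\sigma$ if all bits on the path to $v$ equal $1$. Otherwise *switch off* $v$ and present $0$.

Let $I_L\supset\dots\supset I_0$ be the fully marked path. For $\ell=0,\dots,L$, define a distribution $\mathcal D_\ell$ as follows. Unmarked nodes receive independent fair bits. The nodes $I_{L-1},\dots,I_\ell$ receive $1$, and all other marked nodes receive $0$. Under $\mathcal D_L$, every leaf that is switched on is poor. Under $\mathcal D_0$, the fully marked leaf is switched on.

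Describe the state of the rule by its $M$ bits, its retained time stamps, and an on/off flag for each of them. Together with the marks, this description determines the retained regressors. Its entropy, in nats, is at most

$$\mathcal H:=M\ln(6N^L)\le2ML\ln N.$$

We compare $\mathcal D_\ell$ with $\mathcal D_{\ell-1}$ by the standard argument for the index problem [13]. Condition on all marks except the mark $i$ chosen by $I_\ell$. Condition also on all bits except the vector $\omega\in\{0,1\}^N$ of bits of its children. The conditioned variables have the same law under both distributions and are independent of $i$. The two distributions make $\omega$ uniform subject to $\omega_i=0$ and $\omega_i=1$, respectively.

The description $W$ just after the last leaf of $I_\ell$ is a function of $\omega$ alone. Later regressors do not depend on $\omega$, so the final description is a function of $(W,i)$.

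For uniform $\omega$, the mutual informations between $W$ and the bits $\omega_i$ sum to at most $\mathcal H$. By Pinsker's inequality and concavity, the total variation distance between the laws of $W$ given $\omega_i=0$ and given $\omega_i=1$ is at most $\sqrt{2\mathcal H/N}$ on average over $i$.

Sum over $\ell$. The joint laws of the marking and the final description under $\mathcal D_0$ and $\mathcal D_L$ differ in total variation by at most

$$L\sqrt{4ML\ln N/N}\le1/4.$$

Under $\mathcal D_0$, therefore, every retained leaf is poor or switched off with probability at least $3/4$, and (10) applies. This holds for every seed, so averaging yields a fixed sequence with the same probability over the seed. ∎
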